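\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pit}{\pi^{\mathrm{tgt}}}
\newcommand{\pih}{\hat\pi^{\mathrm{tr}}}
\newcommand{\Rt}{\mathcal{R}_{\mathrm{tgt}}}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\fh}{\hat f_\lambda}
\newcommand{\Cb}{C_{\mathrm{bias}}}
\newcommand{\Cv}{C_{\mathrm{var}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{One Gradient Is Enough:\\
A Short Proof of the Bias-Variance Bound\\
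for Weighted ERM Under Subpopulation Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reweighting a training sample toward a target population removes bias but adds variance. \citet{asiaee2026} quantify this for regularized empirical risk minimization (ERM) by joining an algorithmic stability bound to a perturbation bound for population minimizers. We obtain their bound from the second moment of one random vector, the error of the weighted empirical gradient at the target optimum. The proof (i)~uses neither stability nor an intermediate minimizer; (ii)~keeps the bias constant and divides the variance constant by four; (iii)~allows active constraints and nonsmooth regularizers. As in the original proof, the risk in the bound must include the regularizer. We show by example that the printed statement is false otherwise, and we supply the additional term that the unregularized risk requires.
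\end{abstract}

\section{Introduction}
\label{sec:intro}

Group proportions in a training sample often differ from those of the population in which a model will be used. Importance weighting corrects the objective \citep{shimodaira2000}, but large weights make the fitted model noisy \citep{cortes2010,holstege2025}.

Suppose that a group makes up half of the target population but supplies only 50 of 1{,}000 training records. Giving it total weight $\lambda=0.5$ makes half of the objective depend on 50 records, while $\lambda=0.05$ fits the wrong population. The main theorem of \citet[Theorem~4.6]{asiaee2026} covers all choices of $\lambda$. For target proportion $\pit$ and group sizes $n_0,n_1$, it bounds the expected excess target risk by
\begin{equation}
\label{eq:original}
\Cb(\lambda-\pit)^2+\Cv\left(\frac{\lambda^2}{n_1}+\frac{(1-\lambda)^2}{n_0}\right),
\qquad
\Cb=\frac{\beta G^2}{2\mu^2},\quad \Cv=\frac{2\beta L^2}{\mu^2}.
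\end{equation}
Here $L$, $\beta$ and $\mu$ are Lipschitz, smoothness and strong convexity constants, and $G$ is the distance between the two group gradients at the target optimum. The original proof derives the two terms by different methods and then combines them. Their form suggests a question:
\begin{quote}
\emph{Are the two terms just the squared mean and the variance of a single random vector?}
\end{quote}
They are, up to a common factor and an upper bound on the variance. The vector is the weighted empirical gradient minus the target gradient, both evaluated at the target optimum.

\paragraph{Which risk is bounded.}
\citet{asiaee2026} define the empirical objective with a regularizer $r$ and the target risk $\Rt$ without it. Their argument nevertheless concerns $\Rt+r$. Their Appendix~A.2 takes $\beta$ to be the smoothness constant of this sum and concludes with an inequality for it, and their Appendix~A.3 uses strong convexity of the population risk, which the assumptions guarantee only after $r$ is added. We prove the theorem in this sense. The literal statement about $\Rt$ alone is false (Proposition~\ref{prop:counter}).

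\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{A direct proof} (Theorem~\ref{thm:main}). First-order optimality and additivity of variance give \eqref{eq:original} for every $\lambda$, $n_0$ and $n_1$, with $\Cv/4$ in place of $\Cv$. Neither numerical constant can be lowered further (Remark~\ref{rem:sharp}).
\item \textbf{The role of the regularizer} (Proposition~\ref{prop:counter}, Corollary~\ref{cor:plain}). For the unregularized risk we give a counterexample and a corrected bound.
\end{enumerate}
Section~\ref{sec:theory} contains the entire proof of the theorem. Appendix~\ref{app:examples} verifies the examples, and Appendix~\ref{app:multi} treats more than two groups.

\paragraph{Distinction from the original proof.}
The only earlier proof of \eqref{eq:original} that we know is the original one. It introduces the population minimizer $f^*_\lambda$ of the $\lambda$-weighted objective and has three stages. First, it bounds the excess $\lambda$-risk of the estimator by a weighted form of the stability bound of \citet{bousquet2002}, which is quoted rather than derived. Second, it compares $f^*_\lambda$ with the target optimum. Third, it converts excess $\lambda$-risk into target risk by expanding around $f^*_\lambda$. The third stage omits a linear term that needs further argument, because $f^*_\lambda$ is generally not stationary for the target objective, with or without $r$.

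We make the comparison of the second stage directly for the \emph{empirical} minimizer. The first and third stages are then unnecessary, and $f^*_\lambda$ never appears. All that remains of the probability theory is the variance of a sum of independent vectors.

\section{Related Work}
\label{sec:related}

\paragraph{Optimal weights for mixed data.}
\citet{bendavid2010} balance a discrepancy term against squared sample weights in domain adaptation, using uniform convergence. For a linear regression model under subpopulation shift, \citet{holstege2025} derive a large-sample bias-variance approximation, whose minimizer lies between the training and target proportions. \citet{asiaee2026} formulate the finite-sample bound \eqref{eq:original} and use the resulting shrinkage rule as a baseline for evaluating fairness methods. The bound and its application are theirs; our concern is its proof.

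\paragraph{Perturbation of minimizers.}
It is classical that a strongly convex minimizer moves by at most a constant times the perturbation of the gradient \citep[Chapter~4]{bonnans2000}. Evaluating that perturbation at a fixed population minimizer, where it is an average of independent vectors, is a standard device for kernel methods \citep{christmann2007,steinwart2008}. \citet{marteau2019} also express bias and variance through gradients at the optimum, for self-concordant losses. Lemma~4.4 of \citet{asiaee2026} applies the perturbation principle to two population objectives. We claim no novelty for the principle. Our observation is that one application of it yields both terms of \eqref{eq:original}.

\paragraph{Weighted gradient averaging.}
\citet{chayti2021} study stochastic gradient descent with a weighted average of gradients from related tasks. Their rates also contain a bias term from gradient dissimilarity and a variance term from squared weights. They analyze an iterative method and assume a dissimilarity bound at every parameter value, whereas we analyze the exact minimizer and need the dissimilarity at one point.

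\section{Problem Setup}
\label{sec:setup}

\subsection{Distributions and Risks}

We observe independent training examples $(X_i,Y_i,A_i)$, $i=1,\dots,n$, with group labels $A_i\in\{0,1\}$. Group $a$ has $n_a\ge1$ examples. A predictor is identified with its parameter $f$ in a convex set $\F\subseteq\mathbb{R}^d$. Passing to the affine hull if necessary, we take $\F$ to have nonempty interior. The loss $\ell$ has values in $[0,1]$, and we abbreviate $\ell_i(f)=\ell(f(X_i),Y_i)$.

\begin{assumption}[Subpopulation shift]
\label{ass:shift}
Given $A=a$, the pair $(X,Y)$ has the same law $P_a$ in the training and target populations.
\end{assumption}

Write $R_a(f)=\E_{P_a}[\ell(f(X),Y)]$ and let $\pit$ be the target probability of group~1. The target risk is then $\Rt=(1-\pit)R_0+\pit R_1$.

\subsection{Weighted ERM}

For $\lambda\in[0,1]$, give example $i$ the weight $w_i=\lambda/n_1$ if $A_i=1$ and $w_i=(1-\lambda)/n_0$ otherwise. Put
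\[
\Rh_\lambda=\sum_{i=1}^n w_i\ell_i,
\qquad
V(\lambda)=\sum_{i=1}^n w_i^2=\frac{\lambda^2}{n_1}+\frac{(1-\lambda)^2}{n_0}.
\]
For a regularizer $r:\F\to\mathbb{R}$, let $J=\Rt+r$ be the regularized target risk. The estimator and the target optimum are
\[
\fh=\arg\min_{f\in\F}\,[\Rh_\lambda(f)+r(f)],
\qquad
f^*=\arg\min_{f\in\F}J(f).
\]
As in the original statement, these minimizers are taken to exist. This is automatic under Assumption~\ref{ass:reg} when $\F$ is closed and $r$ is lower semicontinuous.

\section{Theory: Bias and Variance From One Gradient}
\label{sec:theory}

The proof has two steps. We compute the second moment of a gradient error $g$, and then bound the excess risk by a multiple of $\|g\|^2$ on every sample.

\begin{assumption}[Regularity]
\label{ass:reg}
For each $(x,y)$, the map $f\mapsto\ell(f(x),y)$ is convex and $L$-Lipschitz, with a $\beta_\ell$-Lipschitz gradient. For some $\mu>0$, the function $r-\frac\mu2\|\cdot\|^2$ is convex.
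\end{assumption}

\begin{assumption}[Stratified sampling]
\label{ass:sample}
Given the group labels, the pairs $(X_i,Y_i)$ are independent with laws $P_{A_i}$.
\end{assumption}

All expectations over the sample are conditional on the group labels. Define
\[
G=\|\nabla R_1(f^*)-\nabla R_0(f^*)\|,
\qquad
B(\lambda)=G^2(\lambda-\pit)^2+L^2V(\lambda).
\]

\subsection{The Gradient Error Contains Both Terms}

\begin{lemma}[Second moment]
\label{lem:moment}
Under Assumptions~\ref{ass:shift}--\ref{ass:sample}, the vector $g=\nabla\Rh_\lambda(f^*)-\nabla\Rt(f^*)$ satisfies $\E\|g\|^2\le B(\lambda)$.
\end{lemma}

\begin{proof}
The point $f^*$ does not depend on the sample, so the vectors $\xi_i=\nabla\ell_i(f^*)$ are independent. They have norm at most $L$, and $\E\xi_i=\nabla R_{A_i}(f^*)$ by dominated convergence. Hence $\E g=(\lambda-\pit)[\nabla R_1(f^*)-\nabla R_0(f^*)]$, and
\[
\E\|g\|^2=\|\E g\|^2+\sum_{i=1}^n w_i^2\,\E\|\xi_i-\E\xi_i\|^2
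\le G^2(\lambda-\pit)^2+L^2V(\lambda). \qedhere
\]
\end{proof}

\subsection{Main Theorem: The Bias-Variance Bound}

\begin{theorem}[Bias-variance bound]
\label{thm:main}
Let Assumptions~\ref{ass:shift}--\ref{ass:sample} hold. Take $\beta$ to be a smoothness constant of $J$, as in the original proof, or take $\beta=\beta_\ell+\mu$, which is allowed whether or not $r$ is smooth. Then for every $\lambda\in[0,1]$,
\begin{equation}
\label{eq:main}
\E[J(\fh)]-J(f^*)\le\frac{\beta}{2\mu^2}B(\lambda)
=\Cb(\lambda-\pit)^2+\frac{\Cv}{4}\left(\frac{\lambda^2}{n_1}+\frac{(1-\lambda)^2}{n_0}\right).
\end{equation}
\end{theorem}

The original proof works with $J$ being $\beta$-smooth and $\nabla J(f^*)=0$. In that setting only one line is left. The vector $g$ is the gradient at $f^*$ of the $\mu$-strongly convex function $\Rh_\lambda+r$, whose minimizer therefore lies within $\|g\|/\mu$ of $f^*$. Thus
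\[
\E[J(\fh)]-J(f^*)\;\le\;\frac\beta2\,\E\|\fh-f^*\|^2\;\le\;\frac{\beta}{2\mu^2}\,\E\|g\|^2\;\le\;\frac{\beta}{2\mu^2}B(\lambda).
\]
The proof below makes the same comparison without assuming that $f^*$ is stationary or that $r$ is differentiable.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the first-order optimality condition: if $\Phi$ is differentiable and $u$ minimizes $\Phi+r$ on $\F$, then
\begin{equation}
\label{eq:opt}
\ip{\nabla\Phi(u)}{v-u}+r(v)-r(u)\ge\tfrac\mu2\|v-u\|^2\qquad(v\in\F).
\end{equation}
Indeed, for $0<t<1$, minimality of $u$ and strong convexity of $r$ give
\[
0\le\Phi(u+t(v-u))-\Phi(u)+t[r(v)-r(u)]-\tfrac\mu2t(1-t)\|v-u\|^2;
\]
divide by $t$ and let $t\downarrow0$.

Put $h=\fh-f^*$ and $D=\ip{\nabla\Rt(f^*)}{h}+r(\fh)-r(f^*)$. Condition \eqref{eq:opt} at the minimizer $f^*$ says that $D\ge\frac\mu2\|h\|^2$. The same condition at the minimizer $\fh$, followed by convexity of $\Rh_\lambda$, gives
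\[
r(\fh)-r(f^*)+\tfrac\mu2\|h\|^2\le-\ip{\nabla\Rh_\lambda(\fh)}{h}\le-\ip{\nabla\Rh_\lambda(f^*)}{h}.
\]
Adding $\ip{\nabla\Rt(f^*)}{h}$ turns this into $D+\frac\mu2\|h\|^2\le-\ip{g}{h}$. Therefore
\begin{equation}
\label{eq:sandwich}
\frac\mu2\|h\|^2\le D\le\|g\|\|h\|-\frac\mu2\|h\|^2\le\frac{\|g\|^2}{2\mu},
\qquad\text{and so}\qquad \|h\|\le\frac{\|g\|}{\mu}.
\end{equation}

For either choice of $\beta$ we have $\beta\ge\mu$, and $\Rt(\fh)$ exceeds its linear approximation at $f^*$ by at most $\frac{\beta-\mu}{2}\|h\|^2$. For $\beta=\beta_\ell+\mu$ this is smoothness of the loss. For $\beta$-smooth $J$, subtract the strong convexity inequality for $r$ from the smoothness inequality for $J$. Consequently
\[
J(\fh)-J(f^*)\le D+\frac{\beta-\mu}{2}\|h\|^2
\le\frac{\|g\|^2}{2\mu}+\frac{(\beta-\mu)\|g\|^2}{2\mu^2}
=\frac{\beta}{2\mu^2}\|g\|^2.
\]
Take expectations and apply Lemma~\ref{lem:moment}.
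\end{proof}

\begin{remark}[The constants]
\label{rem:sharp}
The numerical factor $1/2$ in \eqref{eq:main} cannot be lowered on either term, and $\beta$ cannot be replaced by $\beta_\ell$. A linear loss with a ridge penalty shows both facts (Appendix~\ref{app:sharp}).
\end{remark}

\subsection{The Shrinkage Weight}

The shrinkage rule of \citet[Corollary~4.7]{asiaee2026} follows by their calculation, now with the smaller variance constant.

\begin{corollary}[Minimizer of the bound]
Let $L>0$, $\pih=n_1/n$ and $s=1/n_0+1/n_1$. The right side of \eqref{eq:main} is smallest at
\[
\lambda^*=(1-\gamma)\pit+\gamma\pih,\qquad\gamma=\frac{L^2s}{G^2+L^2s}.
\]
\end{corollary}

\begin{proof}
Substitute $V(\lambda)=1/n+s(\lambda-\pih)^2$ into $B$ and solve $B'(\lambda)=0$.
\end{proof}

\section{The Unregularized Risk}
\label{sec:plain}

\subsection{Why the Regularizer Cannot Be Omitted}

The point $f^*$ minimizes $J$, and $\Rt$ can have nonzero slope there. A small change in $\lambda$ can then change $\Rt$ to first order, which no quadratic bound can control.

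\begin{proposition}[Counterexample to the literal statement]
\label{prop:counter}
There is a problem satisfying Assumptions~\ref{ass:shift}--\ref{ass:sample} in which $\E[\Rt(\fh)]-\Rt(f^*)$ exceeds \eqref{eq:original}, with $\beta=\beta_\ell$, for some $\lambda,n_0,n_1$. This remains so if $\Cb$ and $\Cv$ are replaced by any constants independent of $\lambda,n_0,n_1$.
\end{proposition}

\begin{proof}[Proof sketch]
Fit a constant to $Y=A$ by ridge regression. With $\pit=1/2$ and $\lambda=1/2-t$, the unregularized excess risk is $(t+t^2)/8$ at every sample size. Appendix~\ref{app:counter} gives the full calculation.
\end{proof}

\subsection{A Corrected Bound}

\begin{corollary}[Unregularized target risk]
\label{cor:plain}
Under Assumptions~\ref{ass:shift}--\ref{ass:sample}, for every $\lambda\in[0,1]$,
\[
\E[\Rt(\fh)]-\Rt(f^*)\le\frac{\beta_\ell}{2\mu^2}B(\lambda)+\frac{\|\nabla\Rt(f^*)\|}{\mu}\sqrt{B(\lambda)}.
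\]
In particular, if $\nabla\Rt(f^*)=0$, then \eqref{eq:original} holds for $\Rt$ itself with $\beta=\beta_\ell$, even with $\Cv/4$ in place of $\Cv$.
\end{corollary}

\begin{proof}
Smoothness gives $\Rt(\fh)-\Rt(f^*)\le\|\nabla\Rt(f^*)\|\|h\|+\frac{\beta_\ell}{2}\|h\|^2$. By \eqref{eq:sandwich} and Lemma~\ref{lem:moment}, $(\E\|h\|)^2\le\E\|h\|^2\le B(\lambda)/\mu^2$.
\end{proof}

\section{Discussion and Limitations}

\paragraph{Why is stability unnecessary?}
Stability controls the dependence that arises when a fitted model is evaluated on its own training data. Here convexity moves the gradient from $\fh$ to the fixed point $f^*$ before any expectation is taken, so the summands are independent.

\paragraph{Why is there no cross term?}
Splitting $\fh-f^*$ at $f^*_\lambda$ gives two pieces that need not be orthogonal in mean square, since $\fh$ need not have mean $f^*_\lambda$. The pieces $\E g$ and $g-\E g$ are always orthogonal in mean square. Bias and variance therefore add with no loss in the constants.

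\paragraph{Limitations.}
The weight $\lambda$ may depend on the group counts, but Lemma~\ref{lem:moment} does not cover a weight selected by cross-validation on the same sample. The weight $\lambda^*$ minimizes an upper bound on the regularized risk. It need not minimize the risk itself or the classification error.

\section{Conclusion}

The excess regularized target risk of weighted ERM is at most $\beta/(2\mu^2)$ times the squared gradient error at the target optimum. The mean of that error gives the mismatch term and its variance gives the sampling term. These two facts prove the bound of \citet{asiaee2026} with a quarter of its variance constant.

\section*{Impact Statement}

The bound studied here has been used to motivate baselines for fairness comparisons. Such comparisons usually report accuracy or unpenalized loss, and Theorem~\ref{thm:main} should not be read as a guarantee for either. Corollary~\ref{cor:plain} applies to the latter.

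\begin{thebibliography}{99}

\bibitem[Asiaee and Aryan(2026)]{asiaee2026}
A.~Asiaee and K.~Aryan.
Fix representation (optimally) before fairness: Finite-sample shrinkage population correction and the true price of fairness under subpopulation shift.
arXiv:2602.05707, 2026.

\bibitem[Ben-David et~al.(2010)]{bendavid2010}
S.~Ben-David, J.~Blitzer, K.~Crammer, A.~Kulesza, F.~Pereira, and J.~W. Vaughan.
A theory of learning from different domains.
\emph{Machine Learning}, 79:151--175, 2010.

\bibitem[Bonnans and Shapiro(2000)]{bonnans2000}
J.~F. Bonnans and A.~Shapiro.
\emph{Perturbation Analysis of Optimization Problems}.
Springer, 2000.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet2002}
O.~Bousquet and A.~Elisseeff.
Stability and generalization.
\emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem[Chayti et~al.(2021)]{chayti2021}
E.~M. Chayti, S.~P. Karimireddy, S.~U. Stich, N.~Flammarion, and M.~Jaggi.
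Linear speedup in personalized collaborative learning.
arXiv:2111.05968, 2021.

\bibitem[Christmann and Steinwart(2007)]{christmann2007}
A.~Christmann and I.~Steinwart.
Consistency and robustness of kernel-based regression in convex risk minimization.
\emph{Bernoulli}, 13(3):799--819, 2007.

\bibitem[Cortes et~al.(2010)]{cortes2010}
C.~Cortes, Y.~Mansour, and M.~Mohri.
Learning bounds for importance weighting.
In \emph{Advances in Neural Information Processing Systems}, 2010.

\bibitem[Holstege et~al.(2025)]{holstege2025}
F.~Holstege, B.~Wouters, N.~van Giersbergen, and C.~Diks.
Optimizing importance weighting in the presence of sub-population shifts.
In \emph{International Conference on Learning Representations}, 2025. arXiv:2410.14315.

\bibitem[Marteau-Ferey et~al.(2019)]{marteau2019}
U.~Marteau-Ferey, D.~Ostrovskii, F.~Bach, and A.~Rudi.
Beyond least-squares: Fast rates for regularized empirical risk minimization through self-concordance.
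In \emph{Conference on Learning Theory}, 2019. arXiv:1902.03046.

\bibitem[Shimodaira(2000)]{shimodaira2000}
H.~Shimodaira.
Improving predictive inference under covariate shift by weighting the log-likelihood function.
\emph{Journal of Statistical Planning and Inference}, 90(2):227--244, 2000.

\bibitem[Steinwart and Christmann(2008)]{steinwart2008}
I.~Steinwart and A.~Christmann.
\emph{Support Vector Machines}.
Springer, 2008.

\end{thebibliography}

\appendix

\section{Proofs for the Examples}
\label{app:examples}

Both examples use constant predictors, so $f$ is a real number and $X$ plays no role.

\subsection{Proof of Remark~\ref{rem:sharp} (The Constants)}
\label{app:sharp}

\begin{proof}
Take $\F=[-1,1]$, $Y\in\{-1,1\}$, $\ell(f,y)=(1+yf)/2$ and $r(f)=f^2/2$. Then $L=1/2$, $\beta_\ell=0$ and $\beta=\mu=1$. Write $m_a=\E[Y\mid A=a]$, so that $G=|m_1-m_0|/2$. The minimizers are
\[
\fh=-\frac12\sum_i w_iY_i,\qquad f^*=-\frac12\big[(1-\pit)m_0+\pit m_1\big].
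\]
Since $J(\fh)-J(f^*)=(\fh-f^*)^2/2$,
\[
\E[J(\fh)]-J(f^*)=\frac{G^2}{2}(\lambda-\pit)^2
+\frac{L^2}{2}\left(\frac{\lambda^2(1-m_1^2)}{n_1}+\frac{(1-\lambda)^2(1-m_0^2)}{n_0}\right).
\]
If $m_0=m_1=0$, then $G=0$ and \eqref{eq:main} is an equality, so the variance constant is attained. If $m_0\ne m_1$ and $\lambda\ne\pit$, the excess risk tends to the bias term of \eqref{eq:main} as $n_0,n_1\to\infty$. In both cases the excess risk is positive although $\beta_\ell=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter} (Counterexample)}
\label{app:counter}

\begin{proof}
Take $\F=[0,1]$, $Y=A$, $\ell(f,y)=(f-y)^2/2$, $r(f)=f^2/2$ and $\pit=1/2$. The assumptions hold with $L=\beta_\ell=\mu=G=1$. On every sample,
\[
\fh=\frac\lambda2,\qquad f^*=\frac14,\qquad \Rt(f)=\frac12\Big(f-\frac12\Big)^2+\frac18.
\]
For $\lambda=1/2-t$ this gives $\Rt(\fh)-\Rt(f^*)=(t+t^2)/8$. At $t=1/4$ and $n_0=n_1=200$ the excess risk is $5/128$, whereas \eqref{eq:original} equals $4/128+1/160<5/128$.

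For arbitrary nonnegative constants, take $n_0=n_1=m\ge4$ and $t=m^{-1/2}$. The excess risk is at least $1/(8\sqrt m)$, while \eqref{eq:original} is at most $(\Cb+\Cv)/m$. The bound therefore fails for large $m$. Replacing $f^*$ by the minimizer of $\Rt$ does not help, since this increases the excess risk and leaves $G=1$.
\end{proof}

\section{Extension to Several Groups}
\label{app:multi}

\citet[Appendix~C]{asiaee2026} state a multi-group bound without proof. For $K$ groups, let $\boldsymbol\lambda$ and $\boldsymbol\pi$ be the probability vectors of training weights and target proportions, and put $w_i=\lambda_{A_i}/n_{A_i}$. Define $v_k=\nabla R_k(f^*)-\nabla\Rt(f^*)$ and $M_{jk}=\ip{v_j}{v_k}$. Because $\sum_k(\lambda_k-\pi_k)=0$, the mean in Lemma~\ref{lem:moment} becomes $\E g=\sum_k(\lambda_k-\pi_k)v_k$. The variance is at most $L^2\sum_k\lambda_k^2/n_k$. The proof of Theorem~\ref{thm:main} uses the groups only through that lemma, so
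\[
\E[J(\hat f_{\boldsymbol\lambda})]-J(f^*)\le\frac{\beta}{2\mu^2}
\left[(\boldsymbol\lambda-\boldsymbol\pi)^\top M(\boldsymbol\lambda-\boldsymbol\pi)+L^2\sum_{k=1}^K\frac{\lambda_k^2}{n_k}\right].
\]

\end{document}
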